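# Repaired Quick Simulation Random Fields: Covariance Fading and Its Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quick simulation algorithm of Kouritzin, Newton and Wu draws a discrete random field in one pass over a completed graph. Its conditional probabilities can be negative, and the natural repair is to clip them. This note studies the resulting field for original graphs of bounded degree, pmfs bounded away from zero, and repairs that give some state probability zero. Three questions are answered. 1) Do rare repairs have a small effect? No. For bounded inputs the expected number of repairs is bounded independently of the size of the graph, yet the output covariances tend to zero along the run. 2) How fast do they fade? When the auxiliary pmfs $\widehat\pi_n$ equal the marginals, a covariance requested at step $n$ is multiplied, to leading order, by $\operatorname{erf}(1/\sqrt{2V_n})$, where $V_n$ is the sum of the squared normalized inputs so far. This holds late in the run for bounded inputs and throughout the run for small ones. 3) Can the loss be undone? For the same auxiliary pmfs, an explicit inflation of the inputs delivers normalized targets of small size $\varepsilon$ with error $O(\varepsilon^{6/5})$, uniformly in the number of vertices. The inflation is exponential, and it has to be.

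**Index Terms**

Simulation, Random field, Clipping, Signed measure, Martingale, First passage.

## I. Introduction

Many applications call for a random field with given marginal probability mass functions (pmfs) and given covariances along the edges of a graph. Kouritzin, Newton and Wu [1] construct one by completing the graph with zero covariances and drawing the vertices one at a time. If the closed form that they derive is non-negative, their *quick simulation algorithm* matches all marginals and covariances. Otherwise a run may meet a conditional probability outside $[0,1]$. They report that moving such values into $[0,1]$ did no visible harm in the applications [2], [3] of the algorithm's predecessor. We ask what field the quick simulation algorithm produces when it is repaired in this way.

On graphs of bounded degree, with pmfs bounded below and bounded inputs, repairs turn out to be rare while the covariances fade to zero. When the auxiliary pmfs $\widehat\pi_n$ are the marginals, the fading is governed by the single function

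$$\Theta(v)=\operatorname{erf}\big(1/\sqrt{2v}\big),\qquad \Theta(0)=1,\tag{1}$$

which is the probability that Brownian motion started at $1$ stays positive up to time $v$. Suppose, for instance, that both auxiliary pmfs equal the marginals and every edge requests the same correlation $\varrho>0$. An edge with both ends late in the run then receives correlation asymptotic to $\sqrt{2/(\pi m)}$, where $m$ is the number of edges simulated so far. This does not depend on $\varrho$. Our estimate remains valid when the inputs grow at a small exponential rate, so the fading can be inverted for weak targets on arbitrarily large graphs.

When all auxiliary pmfs equal the marginals, the closed form of [1] is a second-order expansion of Bahadur type [4]. The closest analysis of clipping that we know is due to Bremner, Montanaro and Shepherd [5]. They sample sequentially from a signed measure on bit strings and bound the total variation error when that measure is close to a probability. We allow the negative mass to be arbitrarily large and identify the leading term of the output.

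Our method reduces the problem to the probability that a martingale stays positive. Sharp asymptotics of this kind are known for independent increments under the Lindeberg condition [6] and for Markov walks with a spectral gap [7]. We borrow from [6] the device of restarting at an intermediate time and comparing with Brownian motion. Neither result covers our increments, which are inhomogeneous and may depend on vertices arbitrarily far in the past. Moreover, compensation makes their variance grow exponentially, so the Lindeberg condition fails and survival is exponentially unlikely. We handle this by an induction over all ways of pinning finitely many vertices.

**Example I.1.** *Take the path $1,2,3,\dots$ with states $\pm1$, all pmfs uniform, and covariance $0.1$ on each edge. The update (7) of [1] becomes*

$$\Pr(X_n=X_{n-1}\mid X_1,\dots,X_{n-1})=\frac12+\frac1{2Z_{n-1}},\qquad Z_n=10+\sum_{k=2}^nX_{k-1}X_k .$$

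*Thus $Z$ is simple random walk conditioned to stay positive, the discrete Bessel process of [8]. It is always a positive integer, so no run ever meets an illegitimate probability. However, $\operatorname{cov}(X_{n-1},X_n)$ is the mean of $1/Z_{n-1}$. This equals $0.1$ times the probability that an unconditioned walk from $10$ stays positive for $n-2$ steps:*

| $n-2$ | $0$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|---|
| $\operatorname{cov}(X_{n-1},X_n)$ | $0.1$ | $0.068$ | $0.0080$ | $0.00080$ |

*The closed form takes negative values from $n=12$ on, but only at histories that a run cannot reach.*

Section II defines the repaired algorithm and its martingale. Section III shows that repairs are rare and that covariances fade. Section IV proves the survival estimate, from which Section V derives the attenuation law and its compensation.

## II. Notation and Background

*Probabilistic Setup:* The vertices are labelled $1,2,\dots$ in simulation order, with a finite graph padded by isolated vertices. The non-zero input covariances $\beta_{jn}$ lie on the edges of a graph $G$ whose degrees are at most $\Delta\ge1$. Let $\mathrm{pa}(n)$ be the set of neighbors $j<n$ of $n$ in $G$.

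Vertex $n$ has a finite real state space, a marginal pmf $\pi_n$ with mean $\mu_n$ and variance $\sigma_n^2>0$, and auxiliary pmfs $\widehat\pi_n$ and $\widetilde\pi_n$. Throughout, **all masses of $\pi_n$ and $\widehat\pi_n$ are at least $p>0$**, while $\widetilde\pi_n$ is any pmf with mean $\widetilde\mu_n$ and variance $\widetilde\sigma_n^2>0$. Positive constants $C,c$ and those in $O(\cdot)$ depend only on $p$ and $\Delta$ unless stated otherwise. Without a subscript, $\pi$ is the usual constant.

Under the reference measure $P$, with expectation $E$, the coordinates $x_n$ are independent with pmfs $\widehat\pi_n$. We adjoin independent uniform variables $U_n$ on $[0,1]$ and let $\mathcal F_n=\sigma(x_k,U_k:k\le n)$. Put

$$g_n(y)=\frac{\widetilde\pi_n(y)(y-\widetilde\mu_n)}{\widetilde\sigma_n^2},\quad f_n=\frac{g_n(x_n)}{\widehat\pi_n(x_n)},\quad \rho_n=\frac{\pi_n(x_n)}{\widehat\pi_n(x_n)},\quad z_n=\frac{x_n-\mu_n}{\sigma_n}.\tag{2}$$

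Then $\sum_yg_n(y)=0$ and $\sum_yyg_n(y)=1$. With $\kappa_n^2=Ef_n^2$ we have $|f_n|\le\kappa_n/\sqrt p$, and also $|z_n|\le1/\sqrt p$. The inputs enter through

$$H_n=\sum_{j\in\mathrm{pa}(n)}\beta_{jn}f_j,\qquad d_n=f_nH_n,\tag{3}$$

and their size is measured by

$$b_n^2=Ed_n^2=\kappa_n^2\sum_{j\in\mathrm{pa}(n)}\beta_{jn}^2\kappa_j^2,\qquad V_n=\sum_{k\le n}b_k^2,\qquad T_n=1+V_n.\tag{4}$$

Note that $E[d_n\mid\mathcal F_{n-1}]=0$ and $|d_n|\le Cb_n$. We call the inputs *bounded* if $\sup_nb_n<\infty$. If the three pmfs coincide at every vertex, then $\kappa_n=1/\sigma_n$ and $V_n$ is the sum of the squared input correlations among the first $n$ vertices.

*Conditional Probability Update:* Let $\ell_{n-1}$ be the denominator in (7) of [1] divided by $\prod_{k<n}\widehat\pi_k(x_k)$. Formulas (7) and (14) of [1] then read

$$q_n(y)=\pi_n(y)+\frac{g_n(y)H_n}{\ell_{n-1}},\qquad \ell_n=\rho_n\ell_{n-1}+d_n,\qquad \ell_0=1.\tag{5}$$

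The entries of $q_n$ sum to one. If none is negative, vertex $n$ is drawn from $q_n'=q_n$ and $\ell$ is updated by (5).

*Repair Rules:* If $q_n$ has a negative entry, a *repair* occurs. The product formula (8) and the closed form (9) of [1] may disagree afterwards, so there are two natural ways to continue. Our results hold for both.

1) Draw from any pmf $q_n'$, chosen as a function of the history, that has at least one zero entry. Set $\ell_n=\ell_{n-1}q_n'(x_n)/\widehat\pi_n(x_n)$, so the denominator remains the true probability of the history.

2) Draw from the normalized positive part $q_n'$ of $q_n$. Update $\ell$ by (5), so the denominator remains the closed form.

Rule 1 includes clipping followed by normalization, as well as shrinking $q_n$ towards $\pi_n$ until it first becomes a pmf. For binary states, Rule 2 is the rule of [5]. We write $Q$ for the law of the output $X$, and all covariances are taken under $Q$.

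**Remark II.1.** *The earlier algorithm of [2] divides by the probability of the parents in $G$, whereas (5) divides by that of the whole history. Although Remark II.3 of [1] identifies the two updates, they differ. In Example I.1 the former gives a Markov chain with covariance $0.1$ on every edge. This note concerns the completed-graph algorithm only, so it does not contradict the experiments in [2], [3].*

*The Likelihood Martingale:* Define $L_0=1$ and $A_n=\{L_n>0\}$, and let $L_n=0$ off $A_{n-1}$. On $A_{n-1}$, form $q_n$ with $\ell_{n-1}=L_{n-1}$ and write $L_n^\circ=\rho_nL_{n-1}+d_n$. Let $R_n\subset A_{n-1}$ be the $\mathcal F_{n-1}$-measurable event that $q_n$ has a negative entry. Set $L_n=L_n^\circ$ on $A_{n-1}\setminus R_n$. On $R_n$ set, for Rules 1 and 2 respectively,

$$L_n=L_{n-1}\frac{q_n'(x_n)}{\widehat\pi_n(x_n)},\qquad L_n=(L_n^\circ)^+\,\mathbf 1\Big\{U_n\le\frac{L_{n-1}}{E[(L_n^\circ)^+\mid\mathcal F_{n-1}]}\Big\}.$$

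**Lemma II.1.** *$L$ is a non-negative $P$-martingale, $L_n=\ell_n$ on $A_n$, and*

$$E_Q\varphi=E[L_n\varphi]\quad\text{for every }\varphi=\varphi(x_1,\dots,x_n).\tag{6}$$

*On $R_n$ both $L_{n-1}$ and $L_n$ are at most $Cb_n$. Moreover,*

$$p\,\mathbf 1_{R_n}\le P(A_{n-1}\setminus A_n\mid\mathcal F_{n-1}).\tag{7}$$

*Proof:* The threshold for $U_n$ is at most one because $E[L_n^\circ\mid\mathcal F_{n-1}]=L_{n-1}$. Hence, in every case,

$$E[L_n\mathbf 1\{x_n=y\}\mid\mathcal F_{n-1}]=L_{n-1}q_n'(y)\quad\text{on }A_{n-1},$$

and a positive $L_n$ equals the algorithm's updated value. The first three claims follow by induction.

On $R_n$, some value of $x_n$ makes $\rho_nL_{n-1}+d_n$ negative. Since $\rho_n\ge p$, this gives $L_{n-1}\le Cb_n$, and then $L_n\le L_{n-1}/p+|d_n|\le Cb_n$. Finally, on $R_n$ some value of $x_n$ forces $L_n=0$, and that value has probability at least $p$. ■

## III. Rarity of Repairs and Fading of Covariances

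Let

$$\chi_n=\max_{j<n}\frac{|\operatorname{cov}(X_j,X_n)|}{\sigma_j\sigma_n},\qquad D_n=\sum_{k\le n}\|\pi_k-\widehat\pi_k\|_2^2,$$

where $\|\cdot\|_2$ is the Euclidean norm and $\chi_1=0$.

**Proposition III.1.** *In the setting of Section II the following hold.*

a) *If $b_n\le b$ for all $n$, the expected number of repairs in the entire run is at most $Cb$.*

b) *For arbitrary inputs,*

$$\chi_n\le Cb_n^{3/4}e^{-cD_{n-1}}.\tag{8}$$

c) *If the inputs are bounded, then $\chi_n\to0$.*

**Remark III.1.** *By c), tuning the auxiliary pmfs cannot preserve bounded inputs indefinitely. By b), keeping $\widehat\pi_n$ a fixed distance from $\pi_n$ makes their loss exponentially fast.*

*Proof:* a) By Lemma II.1, a repair occurs at step $n$ with probability $E[L_{n-1};R_n]\le Cb\,P(R_n)$. By (7), $\sum_nP(R_n)\le1/p$.

b) We have $\|q_n'-\pi_n\|_1\le C\min(1,b_n/\ell_{n-1})$. This follows from (5) when there is no repair and from $\ell_{n-1}\le Cb_n$ when there is one. Conditioning on the history and using (6),

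$$\chi_n\le C\,E_Q\|q_n'-\pi_n\|_1\le C\,E\min(L_{n-1},b_n).\tag{9}$$

The last expression is at most $Cb_n^{3/4}EL_{n-1}^{1/4}$, so it suffices to show $EL_n^{1/4}\le e^{-cD_n}$.

Choose $s_k=\pm1$ with $s_k\langle g_k,\pi_k-\widehat\pi_k\rangle\ge0$, and let $\Lambda_k=\{s_kH_k\ge0\}$. This event depends only on $\mathrm{pa}(k)$. It is non-empty because $EH_k=0$, so $P(\Lambda_k)\ge p^\Delta$. On $\Lambda_k\cap A_{k-1}\setminus R_k$, (5) gives $\|q_k-\widehat\pi_k\|_2\ge\|\pi_k-\widehat\pi_k\|_2$. Hence, on that event,

$$E\big[\sqrt{L_k/L_{k-1}}\mid\mathcal F_{k-1}\big]=\sum_y\sqrt{q_k(y)\widehat\pi_k(y)}\le1-\tfrac18\|\pi_k-\widehat\pi_k\|_2^2 .$$

On $R_k$ the left side is at most $\sqrt{1-p}$, by Cauchy–Schwarz and (7). Elsewhere on $A_{k-1}$ it is at most one.

Put $\theta_k=p\|\pi_k-\widehat\pi_k\|_2^2/4\le p/2$ and $\Gamma_n=\sum_{k\le n}\theta_k\mathbf 1_{\Lambda_k}$. Since $p\le1/2$, these bounds show that $\sqrt{L_n}\,e^{\Gamma_n}$ is a supermartingale. By Cauchy–Schwarz, $EL_n^{1/4}\le(Ee^{-\Gamma_n})^{1/2}$.

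Color the vertices with $\Delta^2$ colors so that vertices with a common parent have different colors. The events $\Lambda_k$ of one color are independent, so Hölder's inequality gives

$$Ee^{-\Gamma_n}\le\prod_{k\le n}\Big(E\exp(-\Delta^2\theta_k\mathbf 1_{\Lambda_k})\Big)^{1/\Delta^2}\le e^{-cD_n}.$$

c) If $D_\infty=\infty$ or $V_\infty<\infty$, use (8). Suppose then that $D_\infty<\infty$, $V_\infty=\infty$ and $b_n\le b$.

An $L^1$-bounded martingale has almost surely square-summable increments [9]. Also, $\sum_n(\rho_n-1)^2\le D_\infty/p^2$, the path of $L$ is almost surely bounded, and only finitely many $R_n$ occur. On $A_{n-1}\setminus R_n$ we have $d_n=L_n-L_{n-1}-(\rho_n-1)L_{n-1}$. Hence $\sum_nd_n^2<\infty$ almost surely on $\bigcap_nA_n$.

On the other hand, each $d_k$ is independent of all but at most $(\Delta+1)^2$ of the others. So $\sum_{k\le n}d_k^2$ has mean $V_n$ and variance at most $Cb^2V_n$, and it therefore diverges almost surely. Thus $P(A_n)\to0$, and (9) gives $\chi_n\le Cb\,P(A_{n-1})\to0$. ■

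## IV. Survival of the Likelihood Martingale

**From now on $\widehat\pi_n=\pi_n$ for all $n$**, as in Example III.2 of [1]. The $\widetilde\pi_n$ remain arbitrary. By Lemma II.1 there is a constant $C_0\ge1$ such that

$$L_n-L_{n-1}=d_n\ \text{ on }A_{n-1}\setminus R_n,\qquad |L_n-L_{n-1}|\le C_0b_n\mathbf 1_{A_{n-1}}.\tag{10}$$

We consider two conditions on the inputs, each with its own error parameter $\eta_n$.

**(C1)** $b_n\le b$ for all $n$. Here $\eta_n=T_n^{-1/2}$, and constants may also depend on $b$.

**(C2)** $b_n\le\varepsilon\sqrt{T_{n-1}}$ for all $n$, where $0<\varepsilon\le\varepsilon_0$ and $\varepsilon_0=\varepsilon_0(p,\Delta)\le1$ is fixed in Lemma IV.3. Here $\eta_n=\varepsilon$.

Condition (C2) covers uniformly small inputs and also permits exponential growth. Under either condition, $\eta_n\le1$ is non-increasing, $T_n\le CT_{n-1}$, and $\max_{k\le n}b_k\le C\eta_n\sqrt{T_n}$. We will use the elementary facts

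$$c\le\Theta(v)\sqrt{1+v}\le C,\qquad|\Theta'(v)|\le\frac{C}{(1+v)^{3/2}},\qquad\Theta(v)=\sqrt{\frac2{\pi v}}\,\big(1+O(v^{-1})\big).\tag{11}$$

**Theorem IV.1.** *Suppose $\widehat\pi_k=\pi_k$ for all $k$ and (C1) or (C2) holds. If $\psi$ depends on at most $2\Delta$ of $x_1,\dots,x_n$, then*

$$E[\psi;A_n]=\Theta(V_n)\,E_Q\psi+O\big(\|\psi\|_\infty\,\eta_n^{1/5}T_n^{-1/2}\big).\tag{12}$$

*In particular, $P(A_n)=\Theta(V_n)(1+O(\eta_n^{1/5}))$.*

The proof needs some notation and three lemmas.

*Pinnings:* A *pinning* is a finite set $S$ of vertices together with a state for each of them. Let $P_S$ be $P$ conditioned on these states, with expectation $E_S$. It is again a product measure, so the martingale property and (7) persist at every step $k\notin S$. By (10), for $m\le n$,

$$|E_SL_n-E_SL_m|\le C_0\sum_{k\in S,\ m<k\le n}b_kP_S(A_{k-1}).\tag{13}$$

Call $k$ *touched* if $k$ or one of its parents lies in $S$. Let $t_n=t_n(S)$ count the touched vertices $k\le n$. Pinning one more vertex increases $t_n$ by at most $\Delta+1$.

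*Windows:* The conditional variance $w_k=E[d_k^2\mid\mathcal F_{k-1}]$ is a function of the parents of $k$. It has mean $b_k^2$ and is at most $Cb_k^2$. Given a pinning and $m<n$ with $V_m<V_n$, write

$$v=V_n-V_m,\qquad h=\max_{m<k\le n}b_k,\qquad t=t_n-t_m,\qquad Y=\sum_{k\in I}(w_k-b_k^2),$$

where $I$ is the set of untouched vertices in $(m,n]$. Note that $h\le\sqrt v$.

**Lemma IV.1.** *For arbitrary inputs and $0<\gamma\le1/4$,*

$$\Big|P_S(A_n)-E_S\operatorname{erf}\frac{L_m}{\sqrt{2v}}\Big|\le\frac{C\gamma\,E_SL_m}{\sqrt v}+\frac{C(t+1)h\,P_S(A_m)}{\gamma\sqrt v}+\frac{E_S[Y^2;A_m]}{\gamma^2v^2}.\tag{14}$$

*Proof:* Work under $P_S$, conditionally on $\mathcal F_m$ and on the event $A_m$. All sums are over $m<k\le n$.

We use Skorokhod embedding (see [10, Appendix I]) in a Brownian motion $W$ started at $L_m$, with $\tau_m=0$. For $k\in S$ put $\tau_k=\tau_{k-1}$. For $k\notin S$, the law of $L_k-L_{k-1}$ given the past has mean zero and finite support. It is therefore a mixture of mean-zero laws on at most two of its atoms. Draw one of these laws, and let $\tau_k$ be the first time from $\tau_{k-1}$ on at which $W-W(\tau_{k-1})$ lies in its support. Then draw $(x_k,U_k)$ from its conditional law given the past and this increment. This reproduces the law of the process.

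For $k\notin S$, the conditional second moment of $\tau_k-\tau_{k-1}$ is at most $Cb_k^4$, by (10). Its conditional mean is that of $(L_k-L_{k-1})^2$. This equals $w_k$ on $A_{k-1}\setminus R_k$, is $O(h^2)$ on $R_k$, and vanishes off $A_{k-1}$. Define

$$\tau=\tau_n+\sum_{k\notin S}w_k\mathbf 1_{A_{k-1}^c}.$$

Then $\tau-\sum_{k\notin S}w_k$ is the sum of a martingale term of variance at most $Ch^2v$ and a term $O(h^2\sum_{k\notin S}\mathbf 1_{R_k})$. The latter has absolute mean $O(h^2)$ by (7). Since $\sum_{k\notin S}w_k=v+Y+O(th^2)$, we obtain

$$E_S\big[|\tau-v-Y|\ \big|\ \mathcal F_m\big]\le C(t+1)h\sqrt v.\tag{15}$$

The increments of $L$ at pinned steps have total absolute size at most $J=C_0th$. Hence $|W(\tau_k)-L_k|\le J$ for every $k$. During an unpinned step, $L_{k-1}+W-W(\tau_{k-1})$ stays between two possible values of $L_k$, so it is non-negative. On $A_n$ we have $\tau=\tau_n$, while off $A_n$ we have $W(\tau_n)\le J$ and $\tau_n\le\tau$. Therefore

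$$\Big\{\min_{[0,\tau]}W>J\Big\}\subset A_n\subset\Big\{\min_{[0,\tau]}W\ge-J\Big\}.$$

Let $\alpha=P_S(|\tau-v|>2\gamma v\mid\mathcal F_m)$. The reflection principle gives

$$\operatorname{erf}\frac{L_m-J}{\sqrt{2(1+2\gamma)v}}-\alpha\le P_S(A_n\mid\mathcal F_m)\le\operatorname{erf}\frac{L_m+J}{\sqrt{2(1-2\gamma)v}}+\alpha .$$

Both error functions are within $C(\gamma L_m+J)/\sqrt v$ of $\operatorname{erf}(L_m/\sqrt{2v})$. By (15) and Markov's inequality,

$$\alpha\le\frac{C(t+1)h}{\gamma\sqrt v}+\frac{E_S[Y^2\mid\mathcal F_m]}{\gamma^2v^2}.$$

Integrating over $A_m$ gives (14). ■

The event $A_m$ can be exponentially unlikely, so conditioning on it might in principle distort $Y$. The next lemma shows that it is enough to control the effect of a few additional pins.

**Lemma IV.2.** *For arbitrary inputs, $E_SY^2\le Ch^2v$. Suppose further that $r\ge1$ is an integer and that $P_{S'}(A_m)\le M$ for every pinning $S'$ extending $S$ by at most $r\Delta$ vertices. Then*

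$$E_S[Y^2;A_m]\le CM\big(v^2/r+h^2v\big).$$

*Proof:* Under $P_S$, the summands of $Y$ are centered and bounded by $Cb_k^2$. Each is independent of all but at most $\Delta^2$ of the others. Hence $E_SY^2\le C\sum_{k\in I}b_k^4\le Ch^2v$.

Let $u=\sum_{k\in I}b_k^2\le v$. If $u=0$, then $Y=0$. Otherwise draw $k_1,\dots,k_r$ from $I$ with probabilities $b_k^2/u$, independently of each other and of everything else. Put

$$Y'=\frac ur\sum_{i=1}^r\Big(\frac{w_{k_i}}{b_{k_i}^2}-1\Big).$$

For fixed $x$, the average of $Y'^2$ over the draw lies between $Y^2$ and $Y^2+Cv^2/r$. For a fixed draw, $Y'$ depends on at most $r\Delta$ unpinned vertices. Conditioning on these vertices gives $E_S[Y'^2;A_m]\le M\,E_SY'^2$. Averaging this inequality over the draw proves the claim. ■

**Lemma IV.3.** *Under (C1), $P(A_n)\le CT_n^{-1/2}$. There are constants $K$ and $\varepsilon_0$, depending only on $p$ and $\Delta$, such that under (C2), with $\theta=C_0K\varepsilon$,*

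$$P_S(A_n)\le Ke^{\theta t_n(S)}\,T_n^{-1/2}\quad\text{for every }n\text{ and every pinning }S.\tag{16}$$

*Proof:* Under (C1) we may assume $V_n\ge1$. Apply (14) with $S=\emptyset$, $m=0$ and $\gamma=1/4$, and use $EY^2\le Cb^2V_n$.

Under (C2) we prove (16) by induction on $n$, for all pinnings at once. We will take $K\ge2$, so the case $T_n\le4$ is trivial. Otherwise let $m<n$ be the largest index with $T_m\le T_n/2$. Since $T_{m+1}\le2T_m$,

$$T_m\ge T_n/4,\qquad v\ge T_n/2,\qquad h\le\varepsilon\sqrt{2v}.$$

If $\theta t\ge1$, the induction hypothesis gives

$$P_S(A_n)\le P_S(A_m)\le2Ke^{\theta t_m}T_n^{-1/2}\le Ke^{\theta t_n}T_n^{-1/2}.$$

Now suppose $\theta t<1$, so that $t\varepsilon K<1$. The integers $t_{k-1}$, for $k\in S$ with $k\le m$, are distinct and smaller than $t_m$. Hence (13), (C2) and the induction hypothesis give

$$E_SL_m\le1+\theta\sum_{0\le i<t_m}e^{\theta i}\le e^{\theta t_m}.$$

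The induction hypothesis also lets us apply Lemma IV.2, for any $r$, with

$$M=2Ke^{\theta t_m+\theta r\Delta(\Delta+1)}T_n^{-1/2}.$$

Insert these bounds into (14) with $\gamma=1/4$, and use $\operatorname{erf}x\le2x/\sqrt\pi$ for $x\ge0$. This yields

$$\sqrt{T_n}\,e^{-\theta t_m}P_S(A_n)\le C_1\Big[2+\varepsilon K+Ke^{\theta r\Delta(\Delta+1)}\big(r^{-1}+\varepsilon^2\big)\Big],$$

where $C_1\ge1$ depends only on $p$ and $\Delta$, and not on $K$ or $r$.

Take $K=r=\lceil8C_1\rceil$. Then choose $\varepsilon_0$ so small that the exponential in the bracket is at most $2$ and $C_1(\varepsilon_0+2\varepsilon_0^2)\le1/2$. The right side is then at most $K/4+K/4+K/2=K$, which closes the induction. ■

*Proof of Theorem IV.1:* Let $|S|\le2\Delta$, so that $P_S\le p^{-2\Delta}P$ and $t_k(S)\le C$. Lemma IV.3 and (13) give, for all $k$ and all $m\le n$,

$$P_S(A_k)\le\frac C{\sqrt{T_k}},\qquad|E_SL_n-E_SL_m|\le C\sum_{k\in S,\ m<k\le n}\frac{b_k}{\sqrt{T_k}}.\tag{17}$$

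In particular, $E_SL_k\le C$. By (10) and orthogonality of the increments under $P$,

$$E_SL_m^2\le C\,EL_m^2\le C+C\sum_{k\le m}\frac{b_k^2}{\sqrt{T_k}}\le C\sqrt{T_m}.\tag{18}$$

For $S\subset\{1,\dots,n\}$, (6) shows that $E_SL_n$ is the ratio of the $Q$- and $P$-probabilities of the pinned states. Put $\delta=\eta_n^{1/5}$. Then (12) follows by summing over the states, once we prove

$$P_S(A_n)=\Theta(V_n)E_SL_n+O(\delta T_n^{-1/2}).\tag{19}$$

If $\delta>1/4$, this follows from (11) and (17). Assume henceforth that $\delta\le1/4$.

If $V_n<\delta$, then $P_S(A_n^c)\le C\,E(L_n-1)^2\le C\delta$. Also $1-\Theta(V_n)\le C\delta$ by (11) and $|E_SL_n-1|\le C\eta_n$ by (17). So (19) holds.

If $V_n\ge\delta$, let $m$ be the largest index with $T_m\le\delta^2T_n$, or $m=0$ if there is none. In either case

$$T_m\ge c\delta^2T_n,\qquad v\ge\delta T_n/2,\qquad h\le C\delta^5\sqrt{T_n}.$$

We claim that $E_S[Y^2;A_m]/v^2\le C\delta^4T_n^{-1/2}$.

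- Under (C1), Lemma IV.2 bounds the left side by $Cb^2/v\le C/(\delta T_n)$, and $T_n^{-1/2}=\delta^5$.
- Under (C2), take $r=\lceil1/\varepsilon\rceil$ in Lemma IV.2. Since $\theta r\le C$, (16) allows $M=CT_m^{-1/2}\le C\delta^{-1}T_n^{-1/2}$. Moreover, $r^{-1}+h^2/v\le C\delta^5$.

Now apply (14) with $\gamma=\delta^{3/2}$. Its three error terms are at most $CT_n^{-1/2}$ times $\delta$, $\delta^2$ and $\delta$, respectively. By (17), $|E_SL_n-E_SL_m|\le Ch/\sqrt{T_m}\le C\delta^4$. It remains to show that

$$E_S\operatorname{erf}\frac{L_m}{\sqrt{2v}}=\Theta(V_n)E_SL_m+O(\delta T_n^{-1/2}).$$

For $m=0$ this holds with no error. For $m>0$ we have $1\le T_m\le\delta^2T_n$, so $v$ and $V_n$ both equal $T_n(1+O(\delta^2))$. By (11), $\sqrt{2/(\pi v)}=\Theta(V_n)(1+O(\delta^2))$. Finally, $|\operatorname{erf}x-2x/\sqrt\pi|\le Cx^2$ for $x\ge0$, and $E_SL_m^2/v\le C\delta T_n^{-1/2}$ by (18). ■

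## V. Attenuation Law and Compensation

**Theorem V.1.** *In the setting of Section II, suppose $\widehat\pi_k=\pi_k$ for all $k$ and (C1) or (C2) holds. Then, for all $j<n$,*

$$\operatorname{cov}(X_j,X_n)=\beta_{jn}\,\Theta(V_n)+O\Big(\sigma_j\sigma_n\,\eta_j^{1/5}\frac{b_n}{\sqrt{T_n}}\Big).\tag{20}$$

*For every state $y$, the difference $Q(X_n=y)-\pi_n(y)$ is $O(b_n/\sqrt{T_n})$ under (C1) and $O(\varepsilon^{1/5}b_n/\sqrt{T_n})$ under (C2).*

**Remark V.1.** *The factor $\Theta(V_n)$ does not depend on the repair rule. It depends on the graph, the order and the pmfs only through $V_n$. When $|\beta_{jn}|/(\sigma_j\sigma_n)$ is comparable to $b_n$, the relative error in (20) is $O(\eta_j^{1/5})$. We do not claim that the exponent $1/5$ is optimal.*

*Proof:* Let $\varphi$ depend on $x_n$ and at most $\Delta$ earlier coordinates, with $|\varphi|\le C$ and $E[\varphi\mid\mathcal F_{n-1}]=0$. The function $\psi=E[\varphi d_n\mid\mathcal F_{n-1}]$ depends on at most $2\Delta$ coordinates and is $O(b_n)$. By (6) and (10),

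$$E_Q\varphi=E[\varphi(L_n-L_{n-1})]=E[\psi;A_{n-1}]+O(b_nP(R_n)).$$

By (11), $\Theta(V_{n-1})-\Theta(V_n)=O(\eta_n^2T_n^{-1/2})$. Therefore (7) and Theorem IV.1 give

$$pP(R_n)\le P(A_{n-1})-P(A_n)\le C\eta_n^{1/5}T_n^{-1/2}.$$

Applying Theorem IV.1 to $\psi$ at time $n-1$, we obtain

$$E_Q\varphi=\Theta(V_n)E_Q\psi+O\big(\eta_n^{1/5}b_nT_n^{-1/2}\big).\tag{21}$$

In particular, for every $n$ and every such $\varphi$,

$$|E_Q\varphi|\le Cb_nT_n^{-1/2}\le C\eta_n.\tag{22}$$

Since $\sum_y(y-\mu_n)g_n(y)=1$, we have $E[z_nf_n]=1/\sigma_n$. By Cauchy–Schwarz, $1/\sigma_n\le\kappa_n$. For $\varphi=z_jz_n$ this gives

$$\psi=\frac1{\sigma_n}\sum_{k\in\mathrm{pa}(n)}\beta_{kn}z_jf_k,\qquad\frac{|\beta_{kn}|\kappa_k}{\sigma_n}\le b_n .$$

The function $(z_jf_k-E[z_jf_k])/\kappa_k$ satisfies the hypotheses of (22) at time $\max(j,k)$, so its $Q$-mean is $O(\eta_j)$. As $E[z_jf_k]=\mathbf 1\{k=j\}/\sigma_j$, it follows that

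$$E_Q\psi=\frac{\beta_{jn}}{\sigma_j\sigma_n}+O(\eta_jb_n).$$

Also $E_Qz_j\,E_Qz_n=O(\eta_jb_nT_n^{-1/2})$ by (22). Together with (21), this proves (20).

For the marginals take $\varphi=\mathbf 1\{x_n=y\}-\pi_n(y)$. The bound under (C1) is (22). Under (C2), use (21) with $\psi=g_n(y)H_n$. Here $|g_n(y)|\le\kappa_n$, and $E_Qf_k=O(\varepsilon\kappa_k)$ by (22), so $E_Q\psi=O(\varepsilon b_n)$. ■

**Example V.1.** *Let $\widehat\pi_n=\widetilde\pi_n=\pi_n$, and request the same correlation $\varrho\ne0$ on every edge of an infinite graph of bounded degree. If $m_n$ is the number of edges among the first $n$ vertices, then $V_n=\varrho^2m_n$ and (C1) holds. Along edges $j<n$ with $m_j\to\infty$, (11) and (20) give*

$$\frac{\operatorname{cov}(X_j,X_n)}{\sigma_j\sigma_n}\sim\operatorname{sgn}(\varrho)\sqrt{\frac2{\pi m_n}}.$$

*To leading order, the output retains only the sign of the requested correlation.*

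**Remark V.2.** *Section IV and the derivation of (21) do not use the product form of $d_n$. They apply to any signed density $1+\sum_nd_n$ with respect to $P$ in which $d_n$ depends on $n$ and its parents and $E[d_n\mid\mathcal F_{n-1}]=0$. In that case $q_n=\pi_n(1+d_n/\ell_{n-1})$, $b_n^2=Ed_n^2$ and $|d_n|\le p^{-(\Delta+1)/2}b_n$. Under (C2), (17) gives $E_Q\psi=E\psi+O(\varepsilon b_n)$, so (21) becomes*

$$E_Q\varphi=\Theta(V_n)E[\varphi d_n]+O\big(\varepsilon^{1/5}b_nT_n^{-1/2}\big).$$

*Local interactions of higher order are thus attenuated by the same factor.*

Under (C2) the constants in Theorem V.1 do not deteriorate as $V_n$ grows. We can therefore divide the inputs by the attenuation factor, even though doing so increases all later attenuation.

**Theorem V.2.** *In the setting of Section II, suppose $\widehat\pi_k=\pi_k$ for all $k$.*

a) *There is $\varepsilon_1=\varepsilon_1(p,\Delta)>0$ with the following property. Let $0<\varepsilon\le\varepsilon_1$, and let $\beta^*_{jn}$ be target covariances, zero off the edges of $G$, such that*

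$$a_n:=\kappa_n\Big(\sum_{j<n}(\beta_{jn}^*\kappa_j)^2\Big)^{1/2}\le\varepsilon\quad\text{for all }n.$$

*Run the repaired algorithm with the inputs defined by $V_0=0$ and*

$$\beta_{jn}=\frac{\beta_{jn}^*}{\Theta(V_{n-1})},\qquad V_n=V_{n-1}+\frac{a_n^2}{\Theta(V_{n-1})^2}.\tag{23}$$

*Then, for all $j<n$ and all states $y$,*

$$\frac{|\operatorname{cov}(X_j,X_n)-\beta_{jn}^*|}{\sigma_j\sigma_n}+|Q(X_n=y)-\pi_n(y)|\le C\varepsilon^{1/5}a_n.\tag{24}$$

*The inflation factor satisfies*

$$\log\frac1{\Theta(V_n)}=\frac\pi4\big(1+O(\varepsilon^2)\big)\sum_{k\le n}a_k^2+O(1).\tag{25}$$

b) *For arbitrary inputs on $G$ and every $N$,*

$$1+V_N\ge\exp\Big(c\sum_{n\le N}\chi_n^2\Big).$$

**Remark V.3.** *The inputs (23) need not be feasible covariances, and computing them adds one scalar recursion to the algorithm. By b), sustaining output correlations of a fixed size requires $V_N$ to grow exponentially. The theorem concerns the reach of this particular algorithm. Other constructions, such as the conditional linear family [11], match sufficiently weak binary covariances exactly.*

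*Proof:* a) The recursion (23) agrees with (4). By (11),

$$b_n=\frac{a_n}{\Theta(V_{n-1})}\le Ca_n\sqrt{T_{n-1}}.$$

So (C2) holds with $C\varepsilon$ in place of $\varepsilon$, provided $\varepsilon_1$ is small enough. By (11) again,

$$\Theta(v)=\big(1+O(\varepsilon^2)\big)\Theta(V_{n-1})\quad\text{for }V_{n-1}\le v\le V_n.\tag{26}$$

Since $|\beta^*_{jn}|\le a_n/(\kappa_j\kappa_n)\le\sigma_j\sigma_na_n$, it follows that $\beta_{jn}\Theta(V_n)=\beta^*_{jn}+O(\sigma_j\sigma_n\varepsilon^2a_n)$. Theorem V.1 now gives (24).

Let $F(v)=\int_0^v\Theta(u)^2\,du$. By (23) and (26), $F(V_n)-F(V_{n-1})=(1+O(\varepsilon^2))a_n^2$. By (11),

$$F(v)=\frac2\pi\log(1+v)+O(1)=\frac4\pi\log\frac1{\Theta(v)}+O(1).$$

Summing the increments of $F$ gives (25).

b) Let $Q_N$ and $P_N$ be the laws of the first $N$ coordinates. The first inequality in (9), Pinsker's inequality and the chain rule for relative entropy give

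$$\sum_{n\le N}\chi_n^2\le C\sum_{n\le N}E_Q\|q_n'-\pi_n\|_1^2\le C\,E_Q\log\frac{dQ_N}{dP_N}.$$

By (6), $dQ_N/dP_N=E[L_N\mid x_1,\dots,x_N]$. Jensen's inequality and (10) then give

$$E_Q\log\frac{dQ_N}{dP_N}\le\log EL_N^2\le\log(1+C_0^2V_N)\le C_0^2\log(1+V_N),$$

and the claim follows. ■
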